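# The Price of Incremental Information: Instance-Optimal Gradient Recycling for Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private gradient descent pays for every gradient as if it were new, although successive average gradients often share most of their content. Liu et al. proposed to recycle this common knowledge and spend the privacy budget on what changes. We determine how much such recycling can save. To every gradient trajectory we attach a number $\mathcal E$, defined by an explicit convex program. We give one polynomial-time $(\epsilon,\delta)$-private mechanism that releases $T$ adaptively chosen gradients of $n$ examples with error $\tilde O(\mathcal E+T/(n\epsilon))$, with no advance knowledge of the trajectory. Conversely, for every trajectory, every private online mechanism has error $\tilde\Omega(\mathcal E)-1/n$ on a trajectory that is at least as coherent. The dimension-free term $T/(n\epsilon)$ is also unavoidable. In particular, for average gradients in $\mathbb R^d$ near an unknown subspace of dimension $r$, the composition factor $\sqrt{Td}$ becomes $\sqrt{rd}+T$, even if the per-sample gradients have no common structure. The characterization also gives the optimal way to combine recycling with per-sample smoothness.

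## 1 Introduction

Trained models can leak their training data, and DP-SGD [1] is the standard defense. It bounds each per-sample gradient and adds Gaussian noise at every step. With $n$ examples, $d$ parameters and $T$ full-batch steps, each released gradient has error about $\sqrt{Td}/(n\epsilon)$. This is the right price for $T$ unrelated vectors.

Average gradients are often far from unrelated. Liu et al. [2] call their shared part *common knowledge*. Their method, DPDR, splits each gradient along the previous noisy gradient, releases the parallel coefficient cheaply, and spends most of the budget on the orthogonal part. However, the noise must cover the orthogonal part of every *per-sample* gradient. That part can have full length even when all the averages are equal. Three questions remain:

1. Does coherence of the averages alone lower the cost of privacy?
2. How should subtraction, decomposition and plain perturbation be combined?
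3. How much could any method save on a given trajectory?

We answer these questions with one quantity. In the simplest case, let $\mu_1,\dots,\mu_T$ be the average gradients and put $B=n^2\epsilon^2/d$. The quantity is

$$\mathcal E(B)^2=\min_{\lambda\ge0,\ \sum_e\lambda_e\le B}\ \max_t\ \mu_t^\top\Big(I+\sum_{e\le t}\lambda_e\mu_e\mu_e^\top\Big)^{-1}\mu_t .$$

Our contributions are the following.

- **A mechanism that adapts to every trajectory.** Its error is $\tilde O(\mathcal E(B)+T/(n\epsilon))$ at all steps simultaneously, evaluated on the trajectory that actually occurs (Theorem 2).
- **A lower bound for every trajectory.** It holds for all private online mechanisms, including nonlinear and biased ones, and ones told the coherence pattern in advance (Theorem 3). The additive term is necessary too (Proposition 1).
- **Explicit rates.** For bounded gradients, $\mathcal E$ is determined by the Kolmogorov widths of the average trajectory (Corollary 1). The characterization persists under per-sample smoothness (Corollary 2). Using both kinds of structure can beat the best use of either by a factor $T^{1/4}$.

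## 2 Related Work

**Reusing gradients.** DPDR [2] is our starting point, and the idea that coefficients are cheaper than directions comes from it. Yu et al. [3] also derive subspaces from past updates. DIFF2 [4] and private SpiderBoost [5] perturb gradient differences and rely on per-sample smoothness. Other work finds a subspace using public data [6] or a gap in the per-sample spectrum [7]. To our knowledge, no earlier result characterizes the optimal error for an arbitrary trajectory of averages.

**Filtering.** Kalman filters have been used to denoise private streams [8], to choose when to sample them [9], and to denoise gradients [10]. These methods start from a dynamical model. We assume none.

**Private query release.** Paying only for unpredictable answers goes back at least to private multiplicative weights [11]. Its vector version [12] has error $\tilde O((\log|\mathcal X|)^{1/4}/\sqrt{n\epsilon})$ on a finite domain $\mathcal X$. Factorization mechanisms are nearly optimal for large datasets [13], and can now be matched online [14], even for adaptive queries [15]. Their benchmark depends on the queries and not on the answers, so it does not register coherence of the averages.

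**Tools.** Our program is an online form of Bayesian optimal design [16]. The upper bound uses sketched regression [17], multiplicative updates for online covering [18], and a log-determinant potential as in online row sampling [19]. The lower bound uses the correlation statistic of fingerprinting arguments [20, 21]. Its new ingredient is a hard distribution built from the dual of the design problem, whose empirical averages obey all prescribed linear relations exactly.

## 3 Preliminaries

Norms are Euclidean or operator norms, and $\mathbb B$ is the unit ball of $\mathbb R^d$. The map $\mathrm{clip}_R$ is projection onto the ball of radius $R$. We write $\mathbf 1_e$ and $\mathbf 1_R$ for indicator vectors. The symbols $C$ and $c_0$ denote positive absolute constants. The notation $\tilde O,\tilde\Omega$ hides logarithmic factors.

**Definition 1 (Online gradient release).** A mechanism holds $D=(x_1,\dots,x_n)$. In round $t=1,\dots,T$, an analyst who has seen the earlier answers announces a *probe* $g_t:\mathcal X\to\mathbb B$ and a *public vector* $b_t\in\mathbb R^d$, possibly zero. The analyst may also declare the round a *target*. In a target round the mechanism returns an estimate $a_t$ of

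$$\mu_t=\frac1n\sum_i g_t(x_i).$$

The mechanism is *online*: $a_t$ depends only on its own randomness and on the values $g_e(x_i)$, vectors $b_e$ and declarations of rounds $e\le t$. The *trajectory* $\boldsymbol\mu$ consists of the pairs $(\mu_t,b_t)$ and the nonempty set $\mathcal T$ of targets.

Targets are the gradients that the optimizer needs. Other probes are optional aids, such as normalized gradient differences or clipped orthogonal components. A public vector may be the previous noisy gradient.

**Definition 2 (Differential privacy).** The mechanism is $(\epsilon,\delta)$-DP if, for every analyst, all $D,D'$ differing in one record, and every set $O$ of transcripts, $\Pr_D[O]\le e^\epsilon\Pr_{D'}[O]+\delta$.

We use two published facts.

**Lemma 1 (Gaussian accounting [22, 23]).** Assign cost $\Delta^2/(2\sigma^2)$ to releasing a statistic of $\ell_2$-sensitivity $\Delta$ with noise $N(0,\sigma^2I)$. Suppose statistics and noise levels are chosen adaptively and the total cost never exceeds $\rho$. Then the composition is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

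**Lemma 2 (Gaussian matrices [24]).** An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+x$. If $a\ge b$, its least singular value is at least $\sqrt a-\sqrt b-x$. Each statement fails with probability at most $e^{-x^2/2}$.

## 4 Proposed Methods

### 4.1 Measuring Gradient Variation

Suppose that $\mu_e$ is released with Gaussian noise of mean squared norm $1/\lambda_e$. This costs $2d\lambda_e/n^2$. So the weights $\lambda_e$ can add up to roughly

$$B=n^2\epsilon^2/d .$$

The best linear reconstruction of $\mu_t$ from the releases available in round $t$ has mean squared error

$$\mathrm{err}_t(\lambda)=\min_{c,c'\in\mathbb R^t}\Big\|\mu_t-\sum_{e\le t}(c_e\mu_e+c'_eb_e)\Big\|^2+\sum_{e\le t}\frac{c_e^2}{\lambda_e},\tag{1}$$

where $c_e=0$ if $\lambda_e=0$. Let $U_t=\{b_1,\dots,b_t\}^\perp$, with orthogonal projection $\Pi_t$. Then also

$$\mathrm{err}_t(\lambda)=\max_{u\in U_t}\ 2\langle u,\mu_t\rangle-\|u\|^2-\sum_{e\le t}\lambda_e\langle u,\mu_e\rangle^2.\tag{2}$$

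Indeed, by the Woodbury identity, both expressions equal $\mu_t^\top\Pi_t(I+\sum_{e\le t}\lambda_e\Pi_t\mu_e\mu_e^\top\Pi_t)^{-1}\Pi_t\mu_t$.

**Definition 3 (Design error).** For a budget $B'>0$, let

$$\mathcal E_{\boldsymbol\mu}(B')=\min_{\lambda\ge0,\ \sum_e\lambda_e\le B'}\ \max_{t\in\mathcal T}\sqrt{\mathrm{err}_t(\lambda)} .$$

We omit the subscript when it is clear. Directly from (1), for $K\ge1$,

$$\mathrm{err}_t(\lambda)\le1/\lambda_t,\qquad \mathcal E(B')\le\sqrt{T/B'},\qquad \mathcal E(B'/K)\le\sqrt K\,\mathcal E(B').\tag{3}$$

The optimal design cannot be used directly, because its weights depend on both the private data and the future.

### 4.2 Decomposition and Reconstruction

**Decomposition in a sketch.** The weights and coefficients depend only on lengths of linear combinations. We estimate all these lengths from a noisy random projection to about $T$ dimensions, whose privacy cost is independent of $d$. Write $\widehat{\mathrm{err}}_t$ and $\hat{\mathcal E}$ for the quantities above computed from the sketched pairs $(\hat\mu_e,\hat b_e)$.

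**Online allocation.** When a target cannot be reconstructed accurately, we raise the weights of the probes that correlate with its unexplained part. This may involve measuring an old probe again. When the weights grow too large, we double the error tolerance and begin a new *phase*.

For failure probability $\beta$, the parameters are

$$\rho=\frac{\epsilon^2}{9\ln(1/\delta)},\quad k=32\Big\lceil T+\ln\frac{6n}\beta\Big\rceil,\quad p=d+k,\quad L=\lceil\log_2p\rceil+1,$$

$$\tau^2=\frac{16Tk}{\rho n^2},\qquad \lambda_0=\frac{\rho n^2}{16pLT}.$$

**Algorithm 1.**

Draw a secret matrix $S\in\mathbb R^{k\times d}$ with independent $N(0,1/k)$ entries. Set $\alpha=2^{1-L}\lambda_0^{-1/2}$ and $\lambda_1=\dots=\lambda_T=\lambda_0$. In round $t$:

1. *Sketch.* Draw $\zeta_t\sim N(0,I_k/k)$ and form the following vectors in $\mathbb R^{k+T}$:
$$\hat\mu_t=\Big(\frac1n\sum_i\mathrm{clip}_2(Sg_t(x_i))+\tau\zeta_t,\ \tau\mathbf 1_t\Big),\qquad \hat b_t=(Sb_t,0).$$
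If $t$ is not a target, end the round.
2. *Allocate.* While $\widehat{\mathrm{err}}_t(\lambda)>\alpha^2$:
   - Let $u$ be the maximizer in (2) for the sketch.
   - For $e\le t$, multiply $\lambda_e$ by $1+\theta_e$, where $\theta_e=\langle u,\hat\mu_e\rangle^2/\max_{f\le t}\langle u,\hat\mu_f\rangle^2$.
   - If $\sum_{e=1}^T\lambda_e>2T\lambda_0$, double $\alpha$ and reset all weights to $\lambda_0$.
3. *Perturb.* For $e\le t$, let $j_e=\lfloor\log_2(\lambda_e/\lambda_0)\rfloor$. Unless it is already stored, compute and store
$$y_{e,j_e}=\mu_e+Z_{e,j_e}/\sqrt{2^{j_e}\lambda_0},\qquad Z_{e,j_e}\sim N(0,I_d/p).$$
4. *Reconstruct.* Let $(c,c')$ minimize (1) for the sketch. Return $a_t=\sum_{e\le t}(c_ey_{e,j_e}+c'_eb_e)$.

**Discussion.** The denominator in Step 2 is positive, because $\langle u,\hat\mu_t\rangle=\widehat{\mathrm{err}}_t(\lambda)$. Each update doubles some weight, so a phase has at most $T+1$ updates. In phase $L$ we have $\alpha^2=1/\lambda_0$, so by (3) no update occurs. The algorithm therefore solves $O(TL)$ least-squares problems in total and uses polynomially many arithmetic operations. It takes no rank, accuracy level or switching time as input.

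## 5 Privacy Analysis

**Theorem 1 (Privacy).** For $\epsilon\in(0,1]$ and $\delta\in(0,1/e]$, Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* Fix $S$. Each sketch has sensitivity $4/n$, so the sketches cost $8Tk/(n\tau)^2=\rho/2$ in total.

The vector $y_{e,j}$ costs $2p\,2^j\lambda_0/n^2$. Within a phase the weights only grow, and their sum is at most $2T\lambda_0$ whenever Step 3 runs. Summing a geometric series for each $e$, the numbers $2^j\lambda_0$ charged in one phase add up to at most $4T\lambda_0$. The $L$ phases cost at most $8pLT\lambda_0/n^2=\rho/2$.

All other operations are post-processing. Lemma 1 applies, and $\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon$. ∎

## 6 Convergence Analysis

We first determine the gradient error and then derive convergence. The longer proofs are in the Appendix.

**Theorem 2 (Error on every trajectory).** Let $\epsilon\in(0,1]$, $\delta,\beta\in(0,1/e]$ and $\Lambda=\ln(nTd/(\beta\delta))$. For every dataset and every adaptive analyst, with probability at least $1-\beta$, Algorithm 1 satisfies

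$$\max_{t\in\mathcal T}\|a_t-\mu_t\|\le C\Lambda^{5/2}\Big(\underbrace{\mathcal E_{\boldsymbol\mu}(B)}_{\text{directions}}+\underbrace{\frac{T}{n\epsilon}}_{\text{coefficients}}\Big),$$

where $\boldsymbol\mu$ is the realized trajectory.

No lower bound can hold on a single trajectory, since a mechanism could simply print it. We therefore fix its coherence pattern. A *contraction* of $\boldsymbol\mu$ is a trajectory $(A\mu_t,Ab_t)_{t\le T}$ with the same targets, where $A$ is one matrix with $\|A\|\le1$. Equivalently, every linear combination of its vectors is at most as long as the corresponding combination in $\boldsymbol\mu$. Bounds on rank, widths and path length all pass to contractions, and by (1) the design error can only decrease.

For the lower bound, a record is a list of probe values in $\mathbb B^T$. An *input* consists of $n$ records and the public vectors. Privacy is needed only against nonadaptive analysts.

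**Theorem 3 (Lower bound for every trajectory).** Let $n\ge2$, $\epsilon\in(0,1]$, $d\ge12\ln(nT)$ and $\delta\le\epsilon/(n^2\sqrt{Td})$. For every trajectory $\boldsymbol\mu$ and every $(\epsilon,\delta)$-DP online mechanism, which may depend on $\boldsymbol\mu$,

$$\sup\ \max_{t\in\mathcal T}\big(\mathbb E\|a_t-A\mu_t\|^2\big)^{1/2}\ \ge\ \frac{c_0\,\mathcal E_{\boldsymbol\mu}(B)}{\ln n}-\frac1n .$$

The supremum is over inputs whose trajectory is a contraction $A\boldsymbol\mu$.

Take $\beta=\min(n^{-2},1/e)$ in Theorem 2 and project the answers onto $\mathbb B$, so that it also bounds the root mean squared error. Then Algorithm 1 is minimax optimal simultaneously on every family of trajectories closed under contraction, up to logarithms and the term $T/(n\epsilon)$.

That term is often absorbed. If round 1 is a target with $b_1=0$, then $\mathcal E(B)\ge\|\mu_1\|/\sqrt{1+B}$. This is at least of order $T/(n\epsilon)$ when $\|\mu_1\|$ is a constant, $B\ge1$ and $d\ge T^2$. In general the term cannot be removed.

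**Proposition 1 (The coefficients must be paid for).** Under the assumptions of Theorem 3, suppose $12\ln(nT)\le\lfloor T/2\rfloor\le d$. Over inputs with $\mathcal E=0$, every $(\epsilon,\delta)$-DP online mechanism has worst-case root mean squared error at least $c_0\min\{1,T/(n\epsilon)\}/\ln n-1/n$.

Next we evaluate $\mathcal E$ when gradients are the only probes. The Kolmogorov widths of the average trajectory are $\omega_r=\min_{\dim V\le r}\max_t\mathrm{dist}(\mu_t,V)$, with $V$ a linear subspace.

**Corollary 1 (Coherence of the averages).** Suppose every round is a target and all $b_t=0$. Put

$$\mathcal W=\min_{r\ge0}\Big\{\omega_r+\frac{\sqrt{rd}}{n\epsilon}\Big\}.$$

Then $\mathcal W/3\le\mathcal E(B)\le C\sqrt{\ln(2+B)}\,\mathcal W$.

Theorem 3 treats probes as arbitrary bounded vectors. For smooth losses, the probes of one record are related to each other, which might seem to allow a better mechanism. The next result rules this out for the usual bound on consecutive gradients.

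**Corollary 2 (Per-sample smoothness).** Suppose all records obey $\|g_t(x)\|\le1$ and $\|g_t(x)-g_{t-1}(x)\|\le\ell_t$, for public $\ell_t\in(0,1]$. Before each target $g_t$ with $t\ge2$, insert the probe $(g_t-g_{t-1})/\ell_t$. Theorems 2 and 3 hold with the design error of the resulting $2T-1$ rounds. This remains true when privacy and accuracy are required only for records obeying these constraints.

**Corollary 3 (Convergence).** Let the per-sample gradients lie in $\mathbb B$ and let the empirical loss $\mathcal L$ be $(1/\eta)$-smooth. Run $w_{t+1}=w_t-\eta a_t$, using the gradients at $w_t$ as probes. With probability at least $1-\beta$,

$$\frac1T\sum_t\|\nabla\mathcal L(w_t)\|^2\le\frac{2(\mathcal L(w_1)-\inf\mathcal L)}{\eta T}+\tilde O\Big(\min_r\Big\{\omega_r^2+\frac{rd+T^2}{n^2\epsilon^2}\Big\}\Big),$$

where the widths are those of the realized gradients.

*Proof.* Smoothness gives $\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac\eta2\|\mu_t\|^2+\frac\eta2\|a_t-\mu_t\|^2$. Sum over $t$ and apply Theorem 2 and Corollary 1. ∎

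The corresponding noise term for standard private gradient descent is $\tilde O(Td/(n^2\epsilon^2))$.

## 7 Comparison with Baselines

**Directional decomposition.** Consider the full-batch, single-layer form of DPDR. At each training step, announce the previous answer as a public vector, and let $g_\perp$ be the part of the gradient orthogonal to it. Offer the probe $\mathrm{clip}_R(g_\perp)/R$ for each threshold $R$ in a finite grid. Let $\mathrm{bias}_t(R)$ be the norm of the average of $g_\perp-\mathrm{clip}_R(g_\perp)$.

For any thresholds $R_t$ from the grid, weights proportional to $R_t^2$ in (1) give

$$\mathcal E(B)^2\le\max_t\mathrm{bias}_t(R_t)^2+\frac{d}{n^2\epsilon^2}\sum_tR_t^2 .$$

So, along its own trajectory, Algorithm 1 competes with the best threshold schedule in hindsight. Taking $R_t=1$ gives no bias and the noise level of plain perturbation. This covers every switching time in the mixed strategy of [2].

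**Subtraction and decomposition together.** Let $T=m^2$, $d\ge T^2$ and $B\ge m\ge2$. Suppose that $\ell_t=1/m$ and that the average changes at no more than $m$ unknown steps.

Put weight $B/2$ on the first gradient and $B/(2m)$ on each difference probe where a change occurs. Then (1) gives $\mathcal E(B)^2\le2/B+m\cdot m^{-2}\cdot2m/B=4/B$. Algorithm 1 thus releases all $T$ gradients with error $\tilde O(\sqrt d/(n\epsilon))$, the price of one gradient.

Dropping either assumption raises the worst-case design error by a factor of order $T^{1/4}$.

- Without smoothness, let the average take $m$ orthonormal values. One of them receives total weight at most $B/m$, so $\mathcal E^2\ge1/(1+B/m)$.
- Without the limit on changes, interpolate linearly between $m$ orthogonal vectors of length $1/2$, with $m$ steps per segment. Each probe involves at most two of these directions, with components at most $1/2$. Some direction therefore receives weight at most $2B/m$. Restricting (2) to it gives $\mathcal E^2\ge1/(4+2B/m)$.

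## 8 Conclusion

The savings from recycling gradients are determined, trajectory by trajectory, by one convex design problem. A single efficient mechanism attains them, up to logarithms and a necessary dimension-free term. Our results are theoretical and concern full-batch gradients. The lower bound applies to mechanisms that release gradient estimates from the probes offered so far. It does not constrain methods that publish only a final model. Minibatch versions and the exact logarithmic factors remain open.

## A Appendix

### A.1 Replacing Directions by Targets

For a matrix $H$ with $d$ rows, let $\mathrm{err}_t(\lambda;H)$ be (2) with the further term $-\|H^\top u\|^2$.

**Lemma 3.** Suppose $\mathrm{err}_t(\lambda;H)<\gamma^2$ for all $t\in\mathcal T$. Then there is $R\subseteq\mathcal T$ with $|R|\le\log_2\det(I+H^\top H)$ such that $\mathrm{err}_t(\lambda+\gamma^{-2}\mathbf 1_R)\le3\gamma^2$ for all $t\in\mathcal T$.

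*Proof.* Let $M_t=I+\sum_{e\le t}(\kappa b_eb_e^\top+\lambda_e\mu_e\mu_e^\top)$. As $\kappa\to\infty$, the number $\mu_t^\top(M_t+HH^\top)^{-1}\mu_t$ decreases to $\mathrm{err}_t(\lambda;H)$. Fix $\kappa$ so that it is at most $\gamma^2$ for every target.

Build $R$ in time order. Let $Q_t=M_t+\gamma^{-2}\sum_{e\in R,\,e<t}\mu_e\mu_e^\top$, and add target $t$ to $R$ if $\mu_t^\top Q_t^{-1}\mu_t>3\gamma^2$. The error bound follows from (2) for $t\notin R$ and from (3) for $t\in R$.

To bound $|R|$, consider

$$\phi(Q)=\log_2\frac{\det(Q+HH^\top)}{\det Q}=\log_2\det(I+H^\top Q^{-1}H).$$

This is nonnegative and nonincreasing in $Q$. For $t\in R$, adding $\gamma^{-2}\mu_t\mu_t^\top$ to $Q_t$ multiplies the numerator by at most $2$ and the denominator by more than $4$. Each such step lowers $\phi$ by at least $1$, so $|R|\le\phi(I)$. ∎

### A.2 Proof of Theorem 2

**Step 1: a good event.** Regard all noise as drawn in advance, and let $\zeta=[\zeta_1,\dots,\zeta_T]$. We claim that with probability at least $1-\beta$:

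1. Clipping in the sketch never changes a vector.
2. $\frac12\|v\|\le\|Sv\|\le\frac32\|v\|$ on the span of all $\mu_e$ and $b_e$.
3. $\|\zeta\|\le2$.
4. $\|[Z_{1,j_1},\dots,Z_{T,j_T}]\|\le2$ for all nonnegative integers $j_e$ with $\sum_e2^{j_e}\le2T$.

Consider the process without clipping, and fix all randomness except $S$. Then $b_t$ and $g_t$ are functions of $(Sb_e,S\mu_e)_{e<t}$. Apply Gram–Schmidt to $b_1,\mu_1,b_2,\mu_2,\dots$. Each new unit vector is orthogonal to the earlier ones and is determined by their images under $S$. By rotation invariance, its own image is a fresh $N(0,I_k/k)$ vector.

Pad these images with independent columns to a $k\times2T$ matrix. Since $k\ge32T$, Lemma 2 gives item 2 except with probability $2e^{-k/32}$. The same argument for $b_1,\mu_1,\dots,b_{t-1},\mu_{t-1},g_t(x_i)$ gives $\|Sg_t(x_i)\|\le3/2$ with the same failure probability. If this holds for all $i,t$, the clipped and unclipped processes coincide.

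Item 3 fails with probability at most $e^{-k/32}$. Item 4 concerns at most $\binom{2T}T\le4^T$ matrices. Each has norm at most $(\sqrt d+\sqrt T+\sqrt k)/\sqrt p\le2$, except with probability $e^{-k/2}$. The total failure probability is at most $6nTe^{-k/32}\le\beta$.

The rest of the proof is deterministic on this event.

**Step 2: the error is at most $8\alpha$.** Given $(c,c')$, let $r$ and $\hat r$ be the residual vectors in (1) for the true and sketched trajectories. With $h=\mathbf 1_t-c\in\mathbb R^T$, we have $\hat r=(Sr+\tau\zeta h,\ \tau h)$. Hence

$$\|r\|\le2\|Sr+\tau\zeta h\|+4\tau\|h\|\le5\|\hat r\|,\qquad \|\hat r\|\le\tfrac32\|r\|+3\tau\|c\|+3\tau.\tag{4}$$

The coefficients chosen by the algorithm satisfy $\|\hat r\|^2+\sum_ec_e^2/\lambda_e\le\alpha^2$. Also $2^{j_e}\lambda_0\ge\lambda_e/2$. By item 4 and (4),

$$\|a_t-\mu_t\|\le\|r\|+2\Big(\sum_e2c_e^2/\lambda_e\Big)^{1/2}\le8\alpha .$$

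**Step 3: the allocation is competitive.** Let $B_1=T\lambda_0/\log_2(4T)$. Let $\lambda^*$ attain $\hat{\mathcal E}(B_1)$ on the whole realized sketch. We show that a phase with $\alpha\ge\hat{\mathcal E}(B_1)$ never triggers a reset.

At any update in that phase, $\widehat{\mathrm{err}}_t(\lambda)>\alpha^2\ge\widehat{\mathrm{err}}_t(\lambda^*)$. Evaluating (2) at the current maximizer $u$ for both weight vectors gives

$$\sum_{e\le t}\lambda_e\theta_e\le\sum_{e\le t}\lambda_e^*\theta_e\le\sum_{e\le t}\lambda_e^*\log_2(1+\theta_e),$$

because $\theta_e\in[0,1]$. Immediately after any update, each weight is at most $4T\lambda_0$. Summing over the updates so far in the phase,

$$\sum_e(\lambda_e-\lambda_0)\le\sum_e\lambda_e^*\log_2\frac{\lambda_e}{\lambda_0}\le B_1\log_2(4T)=T\lambda_0 .$$

So no reset occurs. Initially $\alpha^2\le1/(p^2\lambda_0)\le\tau^2$. Therefore $\alpha\le\max\{\tau,2\hat{\mathcal E}(B_1)\}$ throughout.

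**Step 4: from the sketch to the true trajectory.** Put

$$K=1+\log_2(1+\tau^{-2}),\qquad B_2=B_1/K,\qquad \gamma=\mathcal E(B_2)+\tau .$$

Let $\lambda$ attain $\mathcal E(B_2)$, and call $e$ heavy if $\lambda_e>\gamma^{-2}$. Let $H$ have the columns $\sqrt{\lambda_e}\mu_e$ for heavy $e$, and let $\lambda^\circ$ be $\lambda$ with its heavy entries set to zero. Then $\mathrm{err}_t(\lambda^\circ;H)\le\mathrm{err}_t(\lambda)<\gamma^2$ for all targets. By Hadamard's inequality, and since $\log(1+x)/x$ decreases,

$$\log_2\det(I+H^\top H)\le\sum_{e\text{ heavy}}\log_2(1+\lambda_e)\le B_2\gamma^2\log_2(1+\gamma^{-2}).$$

Lemma 3 now gives weights $\lambda'$ with sum at most $KB_2=B_1$, entries at most $2/\gamma^2\le2/\tau^2$, and $\mathrm{err}_t(\lambda')\le3\gamma^2$ on all targets.

The minimizer of (1) for $\lambda'$ thus has $\|r\|\le\sqrt3\gamma$, $\sum_ec_e^2/\lambda'_e\le3\gamma^2$ and $\tau\|c\|\le\sqrt6\gamma$. Using these coefficients in the sketch, (4) gives $\hat{\mathcal E}(B_1)\le15\gamma$. By Steps 2 and 3, every error is at most $240\gamma$.

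It remains to bound $\gamma$. By (3),

$$\mathcal E(B_2)\le4\sqrt{LK\log_2(4T)}\ \mathcal E(\rho n^2/p)\le C\Lambda^{3/2}\,\mathcal E(\rho n^2/p).$$

Again by (3), the last design error is at most $\sqrt{18\ln(1/\delta)}\,\mathcal E(B)$ if $d\ge k$, and at most $\tau$ if $d<k$. Finally, $\tau\le C\Lambda T/(n\epsilon)$. ∎

### A.3 Proof of Theorem 3

Write $\mathcal E=\mathcal E_{\boldsymbol\mu}(B)$ and assume $\mathcal E>0$. We may assume that the answers lie in $\mathbb B$, since projection does not increase their error. Let $\bar\alpha$ be the supremum in the theorem plus $1/n$.

**Step 1: a dual certificate.** The function $\sum_{t\in\mathcal T}q_t\,\mathrm{err}_t(\lambda)$ is convex and differentiable in $\lambda$, and linear in the probability vector $q$. Take a saddle point $(\lambda,q)$, and put $q_t=0$ outside $\mathcal T$. Let $u_t$ be the maximizer in (2). Then

$$\mathrm{err}_t(\lambda)=\langle u_t,\mu_t\rangle=\|u_t\|^2+\sum_{e\le t}\lambda_e\langle u_t,\mu_e\rangle^2 .$$

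The derivative of the saddle function in $\lambda_e$ is $-\kappa_e$, where $\kappa_e=\sum_{t\ge e}q_t\langle u_t,\mu_e\rangle^2$. Comparing $\lambda$ with the feasible point $B\mathbf 1_e$ gives $B\kappa_e\le\sum_f\lambda_f\kappa_f\le\mathcal E^2$.

Set $v_t=\sqrt{q_tB}\,u_t/\mathcal E$ and $V_e=\sum_{t\ge e}v_tv_t^\top$. The range of $V_e$ lies in $U_e$, and

$$\sum_t\sqrt{q_t}\langle v_t,\mu_t\rangle=\sqrt B\,\mathcal E,\qquad\sum_t\|v_t\|^2\le B,\qquad\mu_e^\top V_e\mu_e\le1.\tag{5}$$

**Step 2: reduction to one scale.** We find $s\in[1,n]$, matrices $P_t$ and vectors $z_t,h_t$ with the following properties.

- **(a)** $I\succeq P_1\succeq\dots\succeq P_T\succeq0$, $\ P_eb_e=0$, and $s^2\mu_e^\top P_e\mu_e\le1$.
- **(b)** $z_t=P_th_t$ and $\sum_t\|h_t\|^2\le9B$.
- **(c)** $\Sigma_e=\sum_{t\ge e}z_tz_t^\top$ satisfies $\Sigma_e\preceq4V_e$ and $\Sigma_e\preceq4s^2I$.
- **(d)** $\Phi=\sum_t\sqrt{q_t}\langle z_t,\mu_t\rangle\ge\sqrt B\,\mathcal E/(2+\log_2n)$.

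For $s>0$, let $F_t^s=(I+V_t/s^2)^{-1}$, with $F_{T+1}^s=I$. The Sherman–Morrison formula gives $F_{t+1}^s-F_t^s\succeq F_t^sv_tv_t^\top F_t^s/s^2$. Summing,

$$\sum_{t\ge e}F_t^sv_tv_t^\top F_t^s\preceq s^2(I-F_e^s).\tag{6}$$

The right side is at most $V_e$, and also at most $s^2I$.

Let $J\ge0$ be the least integer with $4^J\ge B$. Since $d\ge4$, we have $2^J\le n$. Write

$$I=F_t^1+\sum_{j=1}^J\big(F_t^{2^j}-F_t^{2^{j-1}}\big)+\big(I-F_t^{2^J}\big).$$

By (5), one of these $J+2$ terms, applied to $v_t$ for every $t$, gives vectors $z_t$ satisfying (d). Define the remaining objects according to which term it is.

| Term | $s$ | $P_t$ | $h_t$ |
|---|---|---|---|
| $F_t^1$ | $1$ | $\Pi_t$ | $F_t^1v_t$ |
| $F_t^{2^j}-F_t^{2^{j-1}}$ | $2^j$ | $I-F_t^s$ | $3F_t^{s/2}v_t$ |
| $I-F_t^{2^J}$ | $2^J$ | $I-F_t^s$ | $v_t$ |

Property (a) follows from $\|\mu_e\|\le1$ in the first row, and from (5) and $V_eb_e=0$ in the others. For (b), the first row uses $F_t^1v_t\in\mathrm{range}(V_t)\subseteq U_t$. The second uses the identity $F_t^s-F_t^{s/2}=3(I-F_t^s)F_t^{s/2}$. For (c), combine (6) with $(x-y)(x-y)^\top\preceq2xx^\top+2yy^\top$. In the last row, use also $V_e\preceq BI\preceq s^2I$.

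**Step 3: the hard input.** Let $N=\lceil n/s\rceil$, so that $N\le n$ and $1\le Ns/n\le2$. Draw matrices $\Gamma_t\in\mathbb R^{d\times d}$ and vectors $\xi_{it}\in\mathbb R^d$ for $i\le N$, all with independent $N(0,1/d)$ entries. With $P_{T+1}=0$, define

$$\Theta_e=\sum_{t\ge e}\Gamma_t(P_t-P_{t+1})^{1/2},\qquad A_{i,e}=s\Theta_e+\sum_{t\ge e}\xi_{it}z_t^\top\quad(i\le N).$$

Put $A_{i,e}=0$ for $i>N$. Let $\bar A_e=\frac1n\sum_iA_{i,e}$ and $A=\bar A_1/12$. In round $e$, the value of record $i$ and the public vector are

$$X_{i,e}=\tfrac1{12}(A_{i,e}+\bar A_1-\bar A_e)\mu_e,\qquad b'_e=\tfrac1{12}(\bar A_1-\bar A_e)b_e .$$

Thus $\xi_{it}$ occurs only in record $i$ up to round $t$, and is spread over all records afterwards. This makes the averages exactly $\nu_e=A\mu_e$. By (a) and (c), $\bar A_eb_e=0$, so $b'_e=Ab_e$.

The rows of $\bar A_1$ are independent centered Gaussians with covariance

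$$\frac1d\Big(\frac{N^2s^2}{n^2}P_1+\frac N{n^2}\Sigma_1\Big)\preceq\frac{12}dI .$$

The same bound holds for $\bar A_1-\bar A_e$, which is independent of $A_{i,e}$. By (a), (c) and (5), $12X_{i,e}$ is an isotropic Gaussian with mean squared norm at most $1+4+12$. By Lemma 2, $\|A\|\le1$ and all $X_{i,e}\in\mathbb B$, except with probability $(nT+1)e^{-d/2}\le n^{-4}$.

Run the mechanism on the values $\mathrm{clip}_1(X_{i,e})$. Outside the exceptional event, the trajectory is a contraction of $\boldsymbol\mu$. Cauchy–Schwarz on the exceptional event gives, for every target,

$$\mathbb E\|a_t-\nu_t\|^2\le\bar\alpha^2+n^{-2}\big(\mathbb E(1+\|\nu_t\|)^4\big)^{1/2}\le C\bar\alpha^2.\tag{7}$$

**Step 4: accuracy forces correlation.** Let $\Psi_t=\Theta_th_t-s\sum_{i\le N}\xi_{it}$. For $e\le t$ and $i\le N$, the covariance of a coordinate of $\Psi_t$ with the corresponding row of $A_{i,e}$ is $(sP_th_t-sz_t)/d=0$. Different rows are independent. By joint Gaussianity, $\Psi_t$ is independent of the family $(A_{i,e})_{i\le n,\,e\le t}$.

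This family determines $\nu_t$ and the input up to round $t$. Hence $\mathbb E\langle a_t-\nu_t,\Psi_t\rangle=0$. Since $\mathbb E\|\Theta_th_t\|^2\le\|h_t\|^2$, (7) yields

$$\Big|\sum_{i\le N}\mathbb E\langle a_t-\nu_t,\xi_{it}\rangle\Big|\le C\bar\alpha\|h_t\|/s.\tag{8}$$

Let $\chi_{it}=\frac1{12n}\sum_{f\ge t}\xi_{if}\langle z_f,\mu_t\rangle$. Then $\nu_t-\chi_{it}$ does not depend on $(\xi_{if})_{f\ge t}$. Moreover,

$$\mathbb E\|\chi_{it}\|^2\le n^{-2},\qquad\mathbb E\langle\chi_{it},\xi_{it}\rangle=\frac{\langle z_t,\mu_t\rangle}{12n}.$$

Define the score of record $i$ by

$$Y_i(a)=\sum_{t\in\mathcal T}\sqrt{q_t}\,\langle a_t-\nu_t+\chi_{it},\ \xi_{it}\rangle .$$

By (b), $\sum_t\sqrt{q_t}\|h_t\|\le3\sqrt B$. So (8) gives

$$\sum_{i\le N}\mathbb EY_i(a)\ge\frac{N\Phi}{12n}-\frac{C\bar\alpha\sqrt B}s.\tag{9}$$

**Step 5: privacy limits correlation.** Fix $i\le N$. Let $a'$ be the output when record $i$ is replaced by zeros and the rest of the input is unchanged. Apply privacy conditionally on all the Gaussians. Since $\delta\le n^{-2}$,

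$$\mathbb E\|a'_t-\nu_t\|^2\le e^\epsilon\,\mathbb E\|a_t-\nu_t\|^2+\delta\,\mathbb E(1+\|\nu_t\|)^2\le C\bar\alpha^2 .$$

Up to round $t$, the other records and the public vectors involve $\xi_{if}$ only for $f<t$. Because the mechanism is online, $a'_t-\nu_t+\chi_{it}$ does not depend on $(\xi_{if})_{f\ge t}$. The terms of $Y_i(a')$ are therefore martingale differences, and

$$\mathbb EY_i(a')=0,\qquad\mathbb EY_i(a')^2=\frac1d\sum_{t\in\mathcal T}q_t\,\mathbb E\|a'_t-\nu_t+\chi_{it}\|^2\le\frac{C\bar\alpha^2}d .$$

For any bounded function $Y$, applying privacy to its positive and negative parts gives

$$\mathbb EY(a)\le\mathbb EY(a')+2\epsilon\,\mathbb E|Y(a')|+2\delta\sup|Y| .$$

Use this for $Y_i$, conditionally on the Gaussians, and then average. We have

$$\mathbb E\sup_a|Y_i(a)|\le\sum_t\sqrt{q_t}\,\mathbb E\big[(1+\|\nu_t-\chi_{it}\|)\|\xi_{it}\|\big]\le C\sqrt T .$$

The assumption on $\delta$ and the bound $\bar\alpha\ge1/n$ now give

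$$\mathbb EY_i(a)\le\frac{C\epsilon\bar\alpha}{\sqrt d}+C\delta\sqrt T\le\frac{C\bar\alpha\sqrt B}n .$$

Sum over $i\le N$ and compare with (9). Since $1/s\le N/n$, we get $\Phi\le C\bar\alpha\sqrt B$. By (d), $\bar\alpha\ge c_0\mathcal E/\ln n$. ∎

### A.4 Remaining Proofs

**Proposition 1.** Let $m=\lfloor T/2\rfloor$. In the first $m$ rounds, use zero probes and announce a basis of $\mathbb R^m\subseteq\mathbb R^d$ as public vectors. In the next $m$ rounds, use arbitrary targets with values in $\mathbb R^m$. Leave any remaining round empty. Every such input has $\mathcal E=0$.

On these inputs, the mechanism followed by projection onto $\mathbb R^m$ is a private online mechanism for $m$ rounds in dimension $m$. Apply Theorem 3 to it with $m$ orthonormal averages and no public vectors. At budget $n^2\epsilon^2/m$, their design error is $(1+n^2\epsilon^2/m^2)^{-1/2}$. ∎

**Corollary 1.** Let $\lambda$ be optimal and put $M=\sum_t\lambda_t\mu_t\mu_t^\top$. Then $\mu_t^\top(I+M)^{-1}\mu_t\le\mathcal E^2$ for all $t$, so $\operatorname{tr}(M(I+M)^{-1})\le B\mathcal E^2$. The number $r$ of eigenvalues of $M$ that are at least $1$ is therefore at most $2B\mathcal E^2$. Each $\mu_t$ has squared distance at most $2\mathcal E^2$ from the corresponding eigenspace. Hence $\mathcal W\le\omega_r+\sqrt{r/B}\le3\mathcal E$.

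For the other direction, $\mathcal E\le\omega_0$ is immediate. For $1\le r\le d$, put $\gamma^2=4\omega_r^2+r\log_2(2+2B)/B$. Let $H$ be $\sqrt2/\gamma$ times an orthonormal basis of an optimal subspace. Then $\mathrm{err}_t(0;H)\le\omega_r^2+\gamma^2/2<\gamma^2$. Lemma 3 gives weights with all errors at most $3\gamma^2$. Their sum is at most $\gamma^{-2}r\log_2(1+2/\gamma^2)\le B$, where we used $\gamma^2\ge1/B$. So $\mathcal E\le\sqrt3\gamma$. ∎

**Corollary 2.** The inserted probes lie in $\mathbb B$, so Theorem 2 applies directly.

For the lower bound, take a mechanism $\mathcal M$ for constrained records. We turn it into a mechanism for unconstrained ones. Let a record have arbitrary values $f_t\in\mathbb B$ in the difference rounds and $g_t\in\mathbb B$ in the target rounds. Apply the standard momentum recursion

$$G_1=g_1,\qquad G_t=(1-\ell_t)(G_{t-1}+\ell_tf_t)+\ell_tg_t .$$

Since $(1-\ell_t)(2+\ell_t)+\ell_t\le2$, induction gives $\|G_t\|\le2$. Also

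$$\|G_t-G_{t-1}\|=\ell_t\|g_t-G_{t-1}+(1-\ell_t)f_t\|\le4\ell_t .$$

So $(G_t/4)_t$ obeys the constraints. Feed these records to $\mathcal M$ and multiply its answers by $4$. The transformation is online and acts on each record separately, so it preserves privacy.

If the probe averages are $A(\mu_t-\mu_{t-1})/\ell_t$ and $A\mu_t$, induction shows that $G_t$ has average $A\mu_t$. Thus $\mathcal M$ receives the contraction $(A/4)\boldsymbol\mu$. Theorem 3 for the transformed mechanism gives the same lower bound for $\mathcal M$, divided by $4$. ∎
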